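# A DIRECT PROOF OF GENERIC UNIQUENESS OF MINIMIZERS FOR SECOND ORDER INFINITE HORIZON VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short self-contained proof of Zaslavski's theorem that, for a generic integrand in the closure of the Leizarowitz–Mizel class, exactly one bounded minimizer on the half-line starts from a prescribed state. The proof needs neither periodic minimizers nor turnpike theory.

## 1. Introduction

Second order variational problems on the half-line describe the thermodynamical equilibria of certain materials [2, 7]. Their solutions are functions which solve, on every bounded interval and for their own boundary data, the problem

$$I^f(T_1,T_2,c):=\int_{T_1}^{T_2} f(c,c',c'')\,dt\to\min, \tag{P}$$

$$c\in W^{2,1}([T_1,T_2]),\quad X_c(T_1)=y,\quad X_c(T_2)=z,$$

where $X_c=(c,c')$. Zaslavski [16] proved that, generically, such a solution is determined by its initial state. We give a simpler proof in the same setting, which we now recall.

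Let $\mathfrak A$ consist of the continuous functions $f:\mathbb R^3\to\mathbb R$ with $|f(w,p,r)|\to\infty$ as $|r|\to\infty$, uniformly for bounded $(w,p)$. For $N,\epsilon>0$ and $\Gamma>1$, let $E(N,\epsilon,\Gamma)$ be the set of pairs $(f,g)$ such that

$$|f-g|\le\epsilon\ \text{ if } |w|,|p|,|r|\le N,\qquad \Gamma^{-1}\le\frac{|f|+1}{|g|+1}\le\Gamma\ \text{ if } |w|,|p|\le N. \tag{1.1}$$

These sets form a base of a complete metrizable uniformity on $\mathfrak A$.

Fix $a_1,\dots,a_4>0$ and exponents with $1\le\beta<\alpha$, $\beta\le\gamma$, $\gamma>1$. The class $\mathfrak M$ consists of those $f\in\mathfrak A$ for which

$$f(w,p,r)\ge a_1|w|^\alpha-a_2|p|^\beta+a_3|r|^\gamma-a_4, \tag{1.2}$$

$$f,\ f_p\in C^2,\qquad f_r\in C^3,\qquad f_{rr}>0, \tag{1.3}$$

$$\max\{f,|f_w|,|f_p|,|f_r|\}\le M_f(|w|+|p|)(1+|r|^\gamma) \tag{1.4}$$

for some increasing function $M_f:[0,\infty)\to[0,\infty)$. Here $f_w,f_p,f_r$ are partial derivatives. Let $\bar{\mathfrak M}$ be the closure of $\mathfrak M$ in $\mathfrak A$.

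For $f\in\bar{\mathfrak M}$, a function $v\in W^{2,1}_{loc}([0,\infty))$ is *$(f)$-minimal* if $X_v$ is bounded and $v$ solves (P), with its own boundary data, whenever $0\le T_1<T_2$. We write $S(x,f)$ for the set of $(f)$-minimal functions with $X_v(0)=x$. A set is called *generic* if it is a countable intersection of open everywhere dense sets.

We prove the following results, which are Theorems 1.1–1.3 of [16].

**Theorem 1.1.** *There is a generic set $\mathcal F\subset\mathbb R^2\times\bar{\mathfrak M}$ such that $S(x,f)$ has exactly one element for all $(x,f)\in\mathcal F$.*

**Theorem 1.2.** *For every $x\in\mathbb R^2$ there is a generic set $\mathcal F_x\subset\bar{\mathfrak M}$ such that $S(x,f)$ has exactly one element for all $f\in\mathcal F_x$.*

**Theorem 1.3.** *There is a generic set $\mathcal G\subset\bar{\mathfrak M}$ such that, for each $f\in\mathcal G$, the set $S(x,f)$ has exactly one element for all $x$ in a generic subset of $\mathbb R^2$.*

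The difficulty is to show that uniqueness holds on a dense set. The proof in [16], the only earlier one known to us, perturbs the integrand twice. The first perturbation produces the asymptotic turnpike property [10]. The second penalizes departure from a specially chosen ("perfect") minimizer and its limit cycle. That proof also relies on the existence of periodic minimizers [7, 14], a representation formula for the value of (P) [7], a connecting lemma [10, 15], and a nonintersection theorem [11].

We use none of these results. We keep the penalty of [16], but apply it directly to *any* $f\in\mathfrak M$ and *any* $v\in S(x,f)$. Let $\phi\ge0$ be smooth and vanish exactly on the closure $K$ of $X_v([0,\infty))$. We show that every $u\in S(x,f+\phi)$ satisfies

$$\int_0^t\phi(X_u(\tau))\,d\tau\le C\operatorname{dist}(X_u(t),K),\qquad t\ge0. \tag{1.5}$$

The right side is bounded, so the integral converges. The right side then has lower limit zero, so the integral vanishes. Thus $X_u$ never leaves $K$, and uniqueness for the Euler–Lagrange system leads to $u=v$. Inequality (1.5) is the new step, and it replaces the analysis of asymptotic behavior.

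The supporting ideas come from the theory of first order Lagrangians, where perturbation by potentials is a standard method of Mañé [8]. The function $h$ of Section 3 is a version of his action potential [9]. For autonomous Tonelli Lagrangians on compact manifolds, the analogue of Proposition 3.2 is due to Fathi [5] (see [13, Section 5]), and slow changes of time are a familiar device, used for example in [4]. Propositions 3.3 and 3.4 adapt Fathi's paraboloid argument [6, Section 4.11] for the graph theorems of Mather and Mañé [9, 12]. Bounds like Proposition 2.1 go back to [7, 15], and Section 4 is a routine compactness argument close to [16, Section 4]. All of these statements are proved below from textbook analysis.

## 2. Preliminaries

A *curve from $y$ to $z$* is a function $c\in W^{2,1}([T_1,T_2])$ with $X_c(T_1)=y$ and $X_c(T_2)=z$. Curves may be translated in time, and concatenated when their end states match. On any nondegenerate interval there is exactly one polynomial of degree at most three from $y$ to $z$. We call it a *cubic*; it depends linearly on $(y,z)$.

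We use three standard facts.

**(A)** *Interpolation and embedding* [1, Chapters 4 and 5]. For every $\theta>0$ there is $C$ such that all $c\in W^{2,1}([0,1])$ satisfy

$$\int_0^1|c'|^\beta\le\theta\int_0^1|c''|^\beta+C\int_0^1|c|^\beta,\qquad \max_{[0,1]}|X_c|\le C\int_0^1(|c|+|c''|).$$

**(B)** *Lower semicontinuity* [3, Chapter 3]. Let $f$ be continuous, convex in $r$, and bounded below for bounded $(w,p)$. If $c_n\to c$ in $C^1([0,T])$ and $c_n''\to c''$ weakly in $L^\gamma$, then $I^f(0,T,c)\le\liminf I^f(0,T,c_n)$.

**(C)** Every closed set $K\subset\mathbb R^2$ is the zero set of a nonnegative $C^\infty$ function. (Write its complement as a countable union of open discs, and sum the corresponding bump functions with rapidly decreasing weights.)

Let $f\in\bar{\mathfrak M}$. As a pointwise limit of elements of $\mathfrak M$, it satisfies (1.2) and is convex in $r$, so (B) applies. If $f_n\to f$ in $\bar{\mathfrak M}$, then on each strip $|w|,|p|\le N$,

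$$|f|\le C_N(1+|r|^\gamma),\qquad \sup\frac{|f_n-f|}{1+|r|^\gamma}\to0. \tag{2.1}$$

The first bound follows from (1.2), (1.4) and the ratio condition in (1.1). For the second, choose $N'\ge N$ so that the right side of (1.2) is nonnegative on the strip when $|r|\ge N'$. Then $(f_n,f)\in E(N',\epsilon,1+\epsilon)$ implies $|f_n-f|\le\epsilon(|f|+1)$ on the whole strip.

Put

$$D_k(c)=\max_{[k,k+1]}|X_c|+\int_k^{k+1}|c''|^\gamma .$$

Since $\beta\le\gamma$ and $\beta<\alpha$, (1.2) and the first inequality of (A), with $\theta=a_3/(2a_2)$, give

$$I^f(k,k+1,c)\ge\frac12\int_k^{k+1}(a_1|c|^\alpha+a_3|c''|^\gamma)-C.$$

By the second inequality of (A), there are $\kappa,C_0>0$, independent of $f\in\bar{\mathfrak M}$, $k$ and $c$, such that

$$I^f(k,k+1,c)\ge\kappa D_k(c)-C_0. \tag{2.2}$$

For a natural number $T$, let $S_T(x,f)$ be the set of solutions of (P) on $[0,T]$ with boundary data $x$ and $0$, extended by zero to $[0,\infty)$. This set is nonempty, because a minimizing sequence is bounded in $W^{2,\gamma}$ by (2.2), and (B) applies to a subsequence. Put $S_\infty=S$.

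**Proposition 2.1.** *Let $(x_n,f_n)$ converge in $\mathbb R^2\times\bar{\mathfrak M}$, and let $v_n\in S_{T_n}(x_n,f_n)$, where $T_n\in\{1,2,\dots,\infty\}$. Then $D_k(v_n)$ is bounded uniformly in $n$ and in the integer $k\ge0$.*

**Proof.** The $f_n$ are uniformly bounded on bounded sets. Let $b=\sup_n|f_n(0,0,0)|$. Two states of norm at most $M'$ can be joined in any integer time $l\ge1$ at an $f_n$-cost of at most $bl+C(M')$. For $l=1$ use a cubic. For $l\ge2$ use two cubics of unit duration, resting at $0$ between them.

Fix $M\ge\sup_n|x_n|$ with $\kappa M-C_0\ge b+1$. Given $n$, call an integer $k$ *low* if $|X_{v_n}(k)|\le M$. Suppose that $i<j\le T_n$ are integers with no low integer strictly between them. By (2.2) and minimality,

$$(b+1)(j-i-1)-C_0\le I^{f_n}(i,j,v_n)\le b(j-i)+C(M'), \tag{2.3}$$

where $M'$ is any bound for $|X_{v_n}(i)|$ and $|X_{v_n}(j)|$.

The integer $0$ is low, and so is $T_n$ if it is finite. If $T_n=\infty$, then (2.3) with $M'=\sup|X_{v_n}|$ shows that there is no last low integer. Hence the intervals $[i,j]$ between consecutive low integers cover $[0,T_n)$.

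On each such interval take $M'=M$. Then (2.3) bounds $j-i$, and therefore $I^{f_n}(i,j,v_n)$, independently of $n,i,j$. Summing (2.2) over $i\le k<j$ completes the proof. □

## 3. Auxiliary results

Throughout this section the integrands belong to $\mathfrak M$. Along a function $v$, the integrand and its derivatives are evaluated at $(v,v',v'')$. We begin with the Euler–Lagrange equation.

**Proposition 3.1.** *Let $f\in\mathfrak M$ and $v\in S(x,f)$. Then $v''$ is continuous and bounded, and there is a bounded continuous function $P_v:[0,\infty)\to\mathbb R^2$ such that*

$$\int_{T_1}^{T_2}(f_wq+f_pq'+f_rq'')\,dt=\big[P_v\cdot X_q\big]_{T_1}^{T_2} \tag{3.1}$$

*for $0\le T_1<T_2$ and $q\in C^2([T_1,T_2])$. For a given $f$, the value of $Z_v=(X_v,P_v)$ at time $0$ determines $v$.*

**Proof.** By (1.4) and Proposition 2.1, the functions $f_w,f_p,f_r$ are bounded in $L^1([k,k+1])$, uniformly in $k$. Condition (1.4) also justifies differentiating the cost under the integral sign. Thus $f_w-(f_p)'+(f_r)''=0$ in the sense of distributions. Put $\xi=f_r$ and $\eta=f_p-\xi'$. Then

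$$\eta'=f_w,\qquad \xi'=f_p-\eta,$$

so $P_v=(\eta,\xi)$ is absolutely continuous on bounded intervals. Differentiating $\eta q+\xi q'$ gives (3.1).

Let $\zeta$ be the translate to $(k,k+1)$ of a fixed test function with integral one. Both $\int\eta\zeta=\int(f_p\zeta+f_r\zeta')$ and the oscillation of $\eta$ on $[k,k+1]$ are bounded uniformly in $k$. Hence $\eta$ is bounded. Now $\xi$ and $\xi'$ are uniformly bounded in $L^1([k,k+1])$, so $\xi$ is bounded too.

By (1.2) and (1.3), $r\mapsto f_r(w,p,r)$ is a bijection of $\mathbb R$, and its inverse $Q(w,p,\xi)$ is of class $C^1$ on $\mathbb R^3$. Therefore $v''=Q(v,v',\xi)$ is continuous and bounded. Finally, $Z_v$ solves the system

$$w'=p,\quad p'=Q,\quad \eta'=f_w(w,p,Q),\quad \xi'=f_p(w,p,Q)-\eta,$$

whose right side is of class $C^1$. This gives the last assertion. □

Next we compare $v$ with curves of other durations. For given $x$, $f$ and $\lambda\in\mathbb R$, define

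$$h(y)=\inf\{I^f(0,t,c)-\lambda t:\ t\ge0,\ X_c(0)=x,\ X_c(t)=y\}\in[-\infty,\infty).$$

The case $t=0$ stands for the trivial curve at $x$, which has cost zero. We call $\lambda$ an *$(f)$-rate* of $v\in S(x,f)$ if

$$h(X_v(s))=I^f(0,s,v)-\lambda s\qquad\text{for all } s\ge0. \tag{3.2}$$

**Proposition 3.2.** *If $f\in\mathfrak M$, then every $v\in S(x,f)$ has an $(f)$-rate.*

**Proof.** We spread a delay $\sigma\in\mathbb R$ over a long interval. Fix $\chi\in C_c^\infty((1,2))$ with $\int\chi=1$. For large $T$ put

$$m(t)=1+\frac\sigma T\chi\Big(\frac tT\Big)>0,\qquad \tau(t)=\int_0^tm,\qquad \tilde v(\tau(t))=v(t).$$

Then $\tilde v=v$ on $[0,T]$ and $X_{\tilde v}(2T+\sigma)=X_v(2T)$. For fixed $\sigma$ we have $m-1=O(T^{-1})$ and $m'=O(T^{-2})$. Since $v,v',v''$ are bounded, Taylor's formula gives

$$
\begin{aligned}
I^f(0,2T+\sigma,\tilde v)&=\int_0^{2T}m\,f\Big(v,\frac{v'}m,\frac{v''}{m^2}-\frac{v'm'}{m^3}\Big)dt\\
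&=I^f(0,2T,v)+\sigma\lambda_T+O(T^{-1}),
\end{aligned}\tag{3.3}
$$

where

$$\lambda_T=\frac1T\int_T^{2T}\chi(t/T)\,(f-v'f_p-2v''f_r)\,dt.$$

The numbers $\lambda_T$ are bounded and do not depend on $\sigma$. Let $\lambda$ be their limit along some sequence $T\to\infty$.

Let $c$ be a curve on $[0,t]$ from $x$ to $X_v(s)$. Take $\sigma=s-t$ and $T>s$ large. The curve $c$ followed by $\tilde v|_{[s,2T+\sigma]}$ goes from $x$ to $X_v(2T)$ in time exactly $2T$. By minimality,

$$I^f(0,2T,v)\le I^f(0,t,c)+I^f(0,2T+\sigma,\tilde v)-I^f(0,s,v).$$

Insert (3.3) and let $T\to\infty$ along the chosen sequence. We obtain $I^f(0,s,v)-\lambda s\le I^f(0,t,c)-\lambda t$, which proves (3.2). □

**Proposition 3.3.** *Let $f\in\mathfrak M$, let $\lambda$ be an $(f)$-rate of $v\in S(x,f)$, and let $M,\delta>0$. There is $C$ such that, for $|y|\le M$ and $d=y-X_v(s)$,*

$$h(y)\ge h(X_v(s))+P_v(s)\cdot d-C|d|^2\qquad\text{if } s\ge0, \tag{3.4}$$

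$$h(y)\le h(X_v(s))+P_v(s)\cdot d+C|d|^2\qquad\text{if } s\ge\delta. \tag{3.5}$$

**Proof.** Let $q$ be the cubic on $[s,s+\delta]$ from $d$ to $0$. Its $C^2$ norm is $O(|d|)$, and $d,v,v',v''$ are bounded. By Taylor's formula and (3.1),

$$I^f(s,s+\delta,v+q)\le I^f(s,s+\delta,v)-P_v(s)\cdot d+C|d|^2,$$

with $C$ independent of $s$ and $y$. Appending $v+q$ to an arbitrary curve from $x$ to $y$ gives

$$h(X_v(s+\delta))\le h(y)+I^f(s,s+\delta,v)-\lambda\delta-P_v(s)\cdot d+C|d|^2.$$

By (3.2), this is (3.4).

For (3.5), add to $v$ on $[s-\delta,s]$ the cubic from $0$ to $d$. This produces a curve on $[0,s]$ from $x$ to $y$. By the same expansion, its cost is at most $I^f(0,s,v)+P_v(s)\cdot d+C|d|^2$. Now use (3.2) again. □

Denote by $K_v$ the closure of $X_v([0,\infty))$.

**Proposition 3.4.** *Let $f\in\mathfrak M$, and let $u,v\in S(x,f)$ have a common $(f)$-rate. If $X_u(t)\in K_v$ for all $t\ge0$, then $u=v$.*

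**Proof.** We first show that, for $v_1,v_2\in\{u,v\}$ and $\delta>0$,

$$|P_{v_1}(s)-P_{v_2}(t)|\le C_\delta|X_{v_1}(s)-X_{v_2}(t)|,\qquad s\ge\delta,\ t\ge0. \tag{3.6}$$

Write $(y_1,P_1)=Z_{v_1}(s)$, $(y_2,P_2)=Z_{v_2}(t)$ and $d=y_2-y_1$. For $|z|\le|d|+1$ all the points below lie in a fixed disc, and Proposition 3.3 gives

$$
\begin{aligned}
h(y_2+z)-h(y_1)&\le P_1\cdot(d+z)+C|d+z|^2,\\
h(y_2+z)-h(y_2)&\ge P_2\cdot z-C|z|^2,\\
h(y_2)-h(y_1)&\ge P_1\cdot d-C|d|^2.
\end{aligned}
$$

Hence $(P_2-P_1)\cdot z\le6C|z|^2$ whenever $|d|<|z|\le|d|+1$. Maximizing over the direction of $z$ and letting $|z|$ decrease to $|d|$ proves (3.6).

Let $\tilde K$ be the closure of $Z_v([0,\infty))$. For $s>0$ we have $X_u(s)\in K_v$, so (3.6) with $(v_1,v_2)=(u,v)$ shows that $Z_u(s)\in\tilde K$. Letting $s\to0$, we find that $Z_u(0)=\lim Z_v(s_n)$ for some $s_n\ge0$.

If $\liminf s_n=0$, this limit is $Z_v(0)$ by continuity. Otherwise it is again $Z_v(0)$, by (3.6) with $v_1=v_2=v$ and $t=0$, because $X_v(s_n)\to x=X_v(0)$. Thus $Z_u(0)=Z_v(0)$, and $u=v$ by Proposition 3.1. □

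The next proposition is the main step.

**Proposition 3.5.** *Let $f\in\mathfrak M$ and $v\in S(x,f)$. Let $\phi\in C^\infty(\mathbb R^2)$ be nonnegative with zero set $K_v$, and put $g(w,p,r)=f(w,p,r)+\phi(w,p)$. Then $g\in\mathfrak M$ and $S(x,g)=\{v\}$.*

**Proof.** Adding $\phi$ preserves (1.2)–(1.4), with a larger function $M_f$, so $g\in\mathfrak M$. Let $\lambda$ be an $(f)$-rate of $v$. Passing from $f$ to $g$ lowers no cost and leaves the cost of $v$ unchanged. Hence $v\in S(x,g)$, and $\lambda$ is also a $(g)$-rate of $v$.

Let $u\in S(x,g)$, and let $\lambda'$ be a $(g)$-rate of $u$. Apply (3.4) to $(f,v,\lambda)$ at time $s$ with $y=X_u(t)$, and to $(g,u,\lambda')$ at time $t$ with $y=X_v(s)$. Since $Z_u$ and $Z_v$ are bounded, there is $C$ such that for all $s,t\ge0$,

$$
\begin{aligned}
I^f(0,s,v)-\lambda s&\le I^f(0,t,u)-\lambda t+C|X_u(t)-X_v(s)|,\\
I^g(0,t,u)-\lambda' t&\le I^g(0,s,v)-\lambda' s+C|X_u(t)-X_v(s)|.
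\end{aligned}
$$

Adding these inequalities and using $I^g(0,s,v)=I^f(0,s,v)$, we get

$$0\le\int_0^t\phi(X_u(\tau))\,d\tau\le(\lambda'-\lambda)(t-s)+2C|X_u(t)-X_v(s)|.$$

The last term is bounded, while $t-s$ takes all real values. Therefore $\lambda'=\lambda$. Taking the infimum over $s$ now gives (1.5) with $K=K_v$.

By (1.5), $\int_0^\infty\phi(X_u)<\infty$, so $\phi(X_u(t_n))\to0$ for some $t_n\to\infty$. As $X_u$ is bounded, $\operatorname{dist}(X_u(t_n),K_v)\to0$. Applying (1.5) at the times $t_n$ gives $\int_0^\infty\phi(X_u)=0$. Thus $X_u$ stays in $K_v$, and Proposition 3.4, applied to $g$, shows that $u=v$. □

## 4. A compactness result

**Theorem 4.1.** *Let $(x_n,f_n)\to(x,f)$ in $\mathbb R^2\times\bar{\mathfrak M}$, and let $v_n\in S_{T_n}(x_n,f_n)$, where $T_n\in\{1,2,\dots,\infty\}$ and $T_n\to\infty$. Then a subsequence of $(v_n)$ converges, in $C^1$ on bounded intervals, to an element of $S(x,f)$. In particular, $S(x,f)$ is nonempty for all $(x,f)\in\mathbb R^2\times\bar{\mathfrak M}$.*

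**Proof.** By Proposition 2.1, the functions $X_{v_n}$ are uniformly bounded and $(v_n)$ is bounded in $W^{2,\gamma}([0,T])$ for each $T$. Since $\gamma>1$, a diagonal subsequence converges to some $v$, in $C^1$ and weakly in $W^{2,\gamma}$, on every $[0,T]$. The function $X_v$ is bounded and $X_v(0)=x$.

Let $c$ be a curve on $[0,T]$ from $x$ to $X_v(T)$ with finite $f$-cost. Then $c''\in L^\gamma$ by (1.2). Choose cubics $q_n$ so that $c+q_n$ has the same boundary data on $[0,T]$ as $v_n$. They tend to zero in $C^2([0,T])$. We have

$$I^f(0,T,v)\le\liminf_{n\to\infty}I^{f_n}(0,T,v_n)\le\lim_{n\to\infty}I^{f_n}(0,T,c+q_n)=I^f(0,T,c).$$

The first inequality follows from (B) and (2.1), and the second from the minimality of $v_n$. The equality follows from (2.1) and dominated convergence. Thus $v$ solves (P) on every $[0,T]$, and hence on every subinterval.

For the last assertion take $(x_n,f_n)=(x,f)$ and $T_n=n$. □

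## 5. Proofs of Theorems 1.1–1.3

For a natural number $n$, let $\mathcal O_n$ be the set of $(x,f)\in\mathbb R^2\times\bar{\mathfrak M}$ such that

$$\max_{[0,n]}|u-v|<1/n\qquad\text{for all } u,v\in S(x,f).$$

Its complement is closed, by Theorem 4.1 applied to both members of a sequence of pairs that violate this inequality. So $\mathcal O_n$ is open. Since $S(x,f)$ is never empty, $\mathcal F=\bigcap_n\mathcal O_n$ is exactly the set where $S(x,f)$ has one element.

Fix $x\in\mathbb R^2$ and put $\mathcal F_x=\{f:(x,f)\in\mathcal F\}$. Given $f\in\mathfrak M$, choose $v\in S(x,f)$ and, by (C), a smooth $\phi\ge0$ with zero set $K_v$. By Proposition 3.5, $f+\epsilon\phi\in\mathcal F_x$ for every $\epsilon>0$. By (1.1), $f+\epsilon\phi\to f$ as $\epsilon\to0$. Since $\mathfrak M$ is dense in $\bar{\mathfrak M}$, so is $\mathcal F_x$.

Thus the open sets $\{f:(x,f)\in\mathcal O_n\}$, whose intersection is $\mathcal F_x$, are dense. This proves Theorem 1.2. As $x$ was arbitrary, each $\mathcal O_n$ is dense in $\mathbb R^2\times\bar{\mathfrak M}$, which proves Theorem 1.1.

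Finally, the set $\mathcal G=\bigcap_{x\in\mathbb Q^2}\mathcal F_x$ is generic. For $f\in\mathcal G$, each set $\{x:(x,f)\in\mathcal O_n\}$ is open and contains $\mathbb Q^2$. Their intersection is the generic subset of $\mathbb R^2$ required in Theorem 1.3. □
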